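# The Implicit Bias of Bounded Residuals: A Function-Space Bound for Every Iterate of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow ReLU network at a linearly stable minimum of stochastic gradient descent (SGD) is known to be smooth: a weighted $L_1$ norm of its second derivative is at most $1/\eta-1/2$, where $\eta$ is the step size. This bound and its later extensions take stability or flatness as a hypothesis. Here we prove the bound for the iterates that SGD actually produces. We consider plain mini-batch SGD on the quadratic loss, with any width, any labels, and well-spread inputs of any fixed dimension. For a small step size and a flat, balanced initialization, we show that with high probability every iterate obeys the bound, up to an arbitrarily small change of the weight, for as long as the training residuals stay below an arbitrary fixed level. The horizon is unlimited and limit points are included. No linearization, convergence, interpolation or differentiability is assumed. The proof shows that SGD cannot travel through a sharp region without producing a spike in the residuals.

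## 1 Introduction

An over-parameterized network can fit its training set in many ways, and the step size is one of the factors that decide which fit is found. A common explanation is dynamical: minima whose sharpness exceeds $2/\eta$ are unstable for the linearized algorithm [6, 7].

Mulayoff, Michaeli and Soudry [1] translated this explanation into function space. For a univariate network with one hidden ReLU layer, they proved that a linearly stable interpolating solution, with no knot on a training point, satisfies

$$\int_{\mathbb R}|f''(x)|\,g(x)\,dx\le\frac1\eta-\frac12, \tag{1}$$

where the weight $g$ depends only on the inputs. This was extended to multivariate inputs [2], and to non-interpolating networks at the price of a loss-dependent term [3, 4]. It now underlies a series of generalization bounds [3–5].

All of these results start from a point that is assumed to be stable or flat. They do not show that SGD stays among such points, and this is not a formality. Convergence of SGD to a minimum is governed by a Lyapunov exponent, which gives a weaker requirement than stability in expectation [8]. The nonlinear dynamics can also behave differently from their linearization [9]. Moreover, with a constant step size SGD need not converge at all.

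In this paper we work directly with the trajectory. The only trace of stability that we keep is an observable one: the training residuals have not yet exceeded some level $R$, which may be arbitrarily large. Our main result (Theorem 1) reads as follows in one dimension. Fix $R$, a batch size and $\delta>0$, and take well-spread inputs and a flat, balanced initialization. Then, except with a probability that vanishes faster than every power of $\eta$,

$$\int_{\mathbb R}|f_{\theta_t}''(x)|\,\big(g(x)-\delta\big)_+\,dx\le\frac1\eta-\frac12\qquad\text{for all $t$ until a residual exceeds $R$.} \tag{2}$$

The failure probability does not depend on the number of iterations, the width or the labels. The same statement holds in every fixed dimension.

## 2 Stability along the trajectory

### 2.1 Setting

Consider the network

$$f_\theta(x)=\sum_{i=1}^k a_i\,\sigma(w_i\cdot\bar x)+b,\qquad \bar x=(x,1),\quad w_i=(u_i,b_i)\in\mathbb R^{d+1},$$

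where $\sigma$ is the ReLU and $\sigma'(0)=0$. The inputs $x_1,\dots,x_n$ lie in the closed unit ball $\mathbb B\subset\mathbb R^d$, and the labels $y_j$ are arbitrary. With residuals $r_t(j)=f_{\theta_t}(x_j)-y_j$, SGD on the quadratic loss is

$$\theta_{t+1}=\theta_t-\frac\eta B\sum_{j\in\mathfrak B_t}r_t(j)\,\nabla_\theta f_{\theta_t}(x_j). \tag{3}$$

The batches $\mathfrak B_t$ are independent, uniformly random subsets of $[n]$ of size $B$.

We write $\mathbb E_t$ for expectation given the first $t$ batches, $\nu[\cdot]$ for the average over the training set, and $\nu(S)$ for the fraction of samples in $S$. A region of $\mathbb R^d$ is identified with the indices of the inputs in it. Constants $C,c>0$ depend only on $d$ and may change from line to line.

**Definition 1** (Regular inputs). *The inputs are $(\kappa,s_0)$-regular if every ball with center in $\mathbb B$ and radius $s\in[s_0,1]$ contains a fraction of them between $s^d/\kappa$ and $\kappa s^d$.*

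Independent samples from a density bounded above and below on $\mathbb B$ are regular with high probability, with $s_0$ of order $(\log n/n)^{1/d}$.

**Definition 2** (Spikes and travel). *For $R>0$, the spike time and the travel of step $t$ are*

$$\tau=\inf\Big\{t:\max_j|r_t(j)|>R\Big\},\qquad m_t=\frac\eta B\sum_{j\in\mathfrak B_t}|r_t(j)|.$$

We call $\theta$ *balanced* if $|a_i|\le\|w_i\|$ for all $i$. This includes equal layer norms and a zero output layer. We say that $\theta'$ is *$\varepsilon$-close* to $\theta$ if $\|w_i'-w_i\|$ and $|a_i'-a_i|$ are at most $\varepsilon\|w_i\|$ for every $i$ with $w_i\neq0$. Travel controls this notion of distance (see proof in Appendix I).

**Lemma 1** (Slow motion). *A step with $m_t\le1/10$ preserves balance. If $\theta_s$ is balanced and $m=m_s+\dots+m_{t-1}\le1/10$, then $\theta_s$ and $\theta_t$ are $2m$-close to each other.*

### 2.2 Sharp points

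For $G\subseteq[n]$, let

$$\lambda_G(\theta)=\lambda_{\max}\Big(\frac1n\sum_{j\in G}\nabla_\theta f_\theta(x_j)\,\nabla_\theta f_\theta(x_j)^T\Big).$$

At a twice differentiable interpolating minimum, $\lambda_{[n]}$ is the top eigenvalue of the Hessian.

**Definition 3** (Flat and sharp points). *A point $\theta$ is flat if $\eta\lambda_{[n]}(\theta)\le2$. It is $\delta$-sharp if $\eta\lambda_G(\theta)\ge2+\delta$ for every $G$ with $\nu(G)\ge1-\delta$.*

For $\eta,\delta\in(0,1]$, our bounds are expressed through

$$D=\frac{2B\kappa\log(e/\eta)}{\delta},\qquad \mathcal E=D^{C}R\,\eta^{\,c\delta/\log D}. \tag{4}$$

The following result takes the place of the linear stability criterion.

**Proposition 1** (Sharp regions cannot be crossed). *There are $C,c>0$, depending only on $d$, with the following property. If the inputs are $(\kappa,D^{-C})$-regular and $\theta_0$ is balanced and $\delta$-sharp, then with probability at least $1-2e^{-1/\mathcal E}$,*

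$$\sum_{t<\tau}m_t\le\frac{\delta}{4\kappa}.$$

Thus SGD started at a sharp point either spikes before its neurons have moved appreciably, or never moves them appreciably.

## 3 The implicit bias of bounded residuals

For a unit vector $v$ and $s\in\mathbb R$, the weight of [1, 2] is

$$g(v,s)=\min\{\tilde g(v,s),\tilde g(-v,-s)\},\qquad \tilde g(v,s)=\nu\big[\sigma(v\cdot x-s)\big]\;\big\|\nu\big[\bar x\,1_{v\cdot x>s}\big]\big\|.$$

The normal derivative of a network function $f$ jumps across finitely many hyperplanes $\{v\cdot x=s\}$. For a weight $\omega$, let $\|f\|_\omega$ be the sum of the absolute jumps, each multiplied by $\omega(v,s)$. Then $\|f\|_g$ is the stability norm of [2]. For $d=1$ it is the left-hand side of (1).

**Theorem 1** (Properties of the iterates of SGD). *There are $C,c>0$, depending only on $d$, with the following property. Let the inputs be $(\kappa,D^{-C})$-regular and let $\theta_0$ be balanced. Then, with probability at least $1-2e^{-1/\mathcal E}$, both statements below hold.*

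*(a) If $\theta_0$ is flat, then*

$$\|f_{\theta}\|_{(g-\delta)_+}\le\frac1\eta-\frac12 \tag{5}$$

*for every iterate $\theta=\theta_t$ with $t\le\tau$. If $\tau=\infty$, then (5) also holds at every limit point of the trajectory.*

*(b) Whether or not $\theta_0$ is flat, if (5) fails at some $t\le\tau$, then $\sum_{t\le s<\tau}m_s\le\delta$.*

Part (a) covers runs that converge to a smooth minimum, runs that converge to a kink, and runs that fluctuate forever. Part (b) shows that even from a sharp initialization, a violation can occur only just before a spike or when training has essentially ended.

For fixed $B,\kappa,\delta,R$ and $\eta\to0$, the quantity $\log(1/\mathcal E)$ grows like $\log(1/\eta)/\log\log(1/\eta)$. This gives (2), and for random inputs it requires $n$ to be only polylogarithmic in $1/\eta$. The failure probability still vanishes if $B$ and $R$ grow like $\exp(c'\sqrt{\log(1/\eta)})$ for a small $c'=c'(d,\delta)$. It also vanishes for fixed $\eta$ as $R\to0$, which is the near-interpolation regime of [1].

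## 4 Proof outlines

Here we derive both results from three more lemmas, whose complete proofs are in the appendices.

### 4.1 From sharpness to smoothness

We first need a robust form of the eigenvalue bound of [1, 2] (see proof in Appendix II).

**Lemma 2.** *There is $c_0=c_0(d)\in(0,1/6]$ such that the following holds for $\delta_1=c_0\delta$ and $(\kappa,\delta_1/\kappa)$-regular inputs. If $\theta$ is balanced and violates (5), then every $\theta'$ that is $(\delta_1/\kappa)$-close to $\theta$ is $\delta_1$-sharp.*

*Proof of Theorem 1.* We may assume $\eta R\le\delta_1/(4\kappa)$, since otherwise $\mathcal E\ge2$ and the claim is empty. By Lemma 1, all iterates up to $\tau$ are balanced.

Let $t_1$ be the first time $t\le\tau$ at which $\theta_t$ is $\delta_1$-sharp. Apply Proposition 1, with $\delta_1$, to SGD restarted at $t_1$. Replacing $\delta$ by $\delta_1$ only changes the constants in (4). So with the stated probability, either $t_1$ does not exist or

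$$\sum_{t_1\le s<\tau}m_s\le\frac{\delta_1}{4\kappa}. \tag{6}$$

By Lemma 2, any violating iterate has $t\ge t_1$. This proves (b).

Now let $\theta_0$ be flat, and suppose that $\theta_t$ violates (5) for some $t\le\tau$. Then $1\le t_1\le t$, and by (6) the travel from $t_1-1$ to $t$ is at most $\delta_1/(2\kappa)$. Lemmas 1 and 2 show that $\theta_{t_1-1}$ is $\delta_1$-sharp, contradicting the choice of $t_1$.

Finally, suppose that $\tau=\infty$ and a limit point $\theta^*$ violates (5). It is balanced, and some iterate is $(\delta_1/\kappa)$-close to it, so $t_1$ exists. Then $\theta_{t_1-1}$ is $(\delta_1/\kappa)$-close to all later iterates, and hence to $\theta^*$. This gives the same contradiction. $\square$

### 4.2 Sharp regions cannot be crossed

Assume the hypotheses of Proposition 1. Fix small parameters

$$p\gg\Delta\gg1/A\gg\gamma\gg\alpha\gg h\gg1/L\gg\varepsilon. \tag{7}$$

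Precisely, each equals $D^{-N}$, where $N$ depends only on $d$ and is large enough given the preceding exponents. Note that $D\ge2$ dominates $B$, $\kappa$, $1/\delta$ and $\log(1/\eta)$. We take $C$ so large that the inputs are $(\kappa,\varepsilon)$-regular. In particular, $n\ge1/(\kappa\varepsilon^d)\ge4B$. We write $X\lesssim Y$ for $X\le D^CY$.

We may assume $R\sqrt\eta\le\varepsilon/4$, since otherwise $\mathcal E\ge2$. Neurons with $w_i=0$ never move, and we discard them. Define

$$\zeta=\min\Big\{\tau,\ \inf\Big\{t:\sum_{s<t}m_s\ge\frac\varepsilon4\Big\}\Big\},\qquad \beta=\Big(1+\frac\delta2\Big)^{-1/2},\qquad \Gamma_t=\mathbb E_t\big[\beta^{\,\zeta-t}\big]\quad(t\le\zeta),$$

with $\beta^\infty=0$. Then $\Gamma_\zeta=1$, and $\Gamma_t=\beta\,\mathbb E_t\Gamma_{t+1}$ for $t<\zeta$.

Let $\rho_t=r_t/R$, so that $|\rho_t|\le1$ for $t<\zeta$. In terms of the initial weights $w_i^0$, put

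$$\mu_i(x)=\frac{w_i^0\cdot\bar x}{\|w_i^0\|},\qquad \underline K(l,j)=\frac12+\sum_i\|w_i^0\|^2\,\sigma\big(\mu_i(x_l)-2\varepsilon\big)\,\sigma\big(\mu_i(x_j)-2\varepsilon\big).$$

A *gauge* is a nondecreasing concave function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. Every gauge is subadditive. The next lemma says that residuals anywhere in the training set disturb the prediction at every training point (see proof in Appendix III).

**Lemma 3** (Excitation). *At each time $t<\zeta$, either $\Gamma_t\ge\varepsilon$, or for every $l\in[n]$ and every gauge $\phi$,*

$$\mathbb E_t\,\phi(|\rho_{t+1}(l)|)+\phi(|\rho_t(l)|)\ \ge\ \frac1{32B}\,\nu\Big[\phi\Big(\frac\eta B\,\underline K(l,\cdot)\,|\rho_t|\Big)\Big]. \tag{8}$$

The disturbance may be as small as the travel itself, so we need sharpness to amplify it by a large factor. That factor is $\eta^{-\xi}$ in the following lemma (see proof in Appendices IV–VI).

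**Lemma 4** (Amplification). *There are a fixed set $J$ with $\nu(J)\gtrsim1$ and a number $\xi\in[c\delta/\log D,\,1/2]$ such that, for all $t\le\zeta$,*

$$\nu\big[\phi_\xi(|\rho_t|)\,1_J\big]\lesssim\Gamma_t,\qquad\text{where }\ \phi_\xi(y)=\min\{\eta^{-\xi}y,\sqrt\eta\}.$$

*Proof of Proposition 1.* We claim that for $t<\zeta$,

$$\mathbb E_t\,m_t=\eta R\,\nu[|\rho_t|]\lesssim R\eta^\xi\,\Gamma_t. \tag{9}$$

This is immediate if $\Gamma_t\ge\varepsilon$. Otherwise, use (8) with $\phi_\xi$. Since $\underline K\ge1/2$, its right-hand side is at least $\eta^{1-\xi}\nu[|\rho_t|]/(64B^2)$. Average over $l\in J$. By Lemma 4, the left-hand side is then $\lesssim\mathbb E_t\Gamma_{t+1}+\Gamma_t\le3\Gamma_t$, which proves (9).

Since $\sum_{t<\zeta}\beta^{\zeta-t}\le1/(1-\beta)\lesssim1$, every stopping time $S$ satisfies

$$\mathbb E_S\sum_{S\le t<\zeta}m_t\le\Theta,\qquad \Theta=D^CR\eta^\xi.$$

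By Markov's inequality, a further travel of $2\Theta$ before $\zeta$ always has conditional probability at most $1/2$. Each step travels at most $\eta R\le\Theta$. Iterating gives

$$\mathbb P\Big(\sum_{t<\zeta}m_t\ge\frac\varepsilon4\Big)\le2^{-\lfloor\varepsilon/(12\Theta)\rfloor}\le2e^{-1/\mathcal E}$$

for suitable constants in (4). On the complementary event, $\zeta=\tau$ and the total travel is less than $\varepsilon/4\le\delta/(4\kappa)$. $\square$

## 5 Tightness and limitations

The right-hand side of (5) cannot be lowered by any fixed factor. Take $d=1$ and symmetric inputs, all but a fraction $s$ of which lie within $s$ of $\pm1$. Let

$$f(x)=a\,\sigma(\sqrt2\,ax)+a\,\sigma(-\sqrt2\,ax),\qquad y_j=f(x_j).$$

This network is balanced, and SGD never leaves it. As $s\to0$, we have $\lambda_{[n]}\to1+2a^2$ and $\|f\|_g\to a^2$. For $a^2$ slightly below $1/\eta-1/2$, it is therefore flat and nearly attains (5) when $s$ and $\delta$ are small.

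Theorem 1 does not formally contain (1), which allows arbitrary inputs and full batches. We need regular inputs, a balanced start, and batches much smaller than $n$. We also lose the knots where $g\le\delta$. Our constants are far too large to give numerical guarantees at practical step sizes. Finally, we do not prove that spikes are absent. The theorem shows that without one, SGD does not leave the smooth class.

## 6 Related work

The closest results are the function-space bounds of [1–4]. Among them, Qiao et al. [3] and Liang et al. [4] bound $\|f_\theta\|_g$ by $\frac12\lambda_{\max}(\nabla^2\mathcal L)-\frac12+O(\sqrt{\mathcal L})$ at twice differentiable points of the loss $\mathcal L$. They apply this to training by assuming that the iterates lie below the edge of stability, as observed in [7]. Wu and Su [10] bound the path norm at mean-square stable minima. To our knowledge, no earlier work derives such a bound for the trajectory itself.

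Self-stabilization near sharpness $2/\eta$ has been analyzed under assumptions on the landscape along the trajectory [11, 12]. Loss spikes in SGD have been tied to mini-batch curvature, experimentally and on quadratic approximations [13, 14].

Gess and Heydecker [15] come closest to Proposition 1. They study a univariate model with no biases, zero labels and batch size one, whose dynamics reduce to scalar recursions. There they show that spikes are at least polynomially likely, and that the curvature is very unlikely to fall without one. The idea that a fractional moment governs the spike probability, which lies behind Lemma 4, appears in their work and goes back to Kesten [16].

Several other tools are borrowed. Lemma 1 is a one-sided, discrete form of the balance law of [17]. Lemma 2 uses the constant test vector and the AM–GM step of [1]. Passing from conditional means to exponential tails is Khasminskii's argument. Appendix V adapts the classical fixed-point proof of the Perron–Frobenius theorem.

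## 7 Conclusion

The weighted smoothness bound for stable minima also governs the path of SGD. Under our assumptions it holds at every iterate before the first spike, with the same right-hand side and an arbitrarily small change of weight. Mini-batch noise prevents SGD from moving through sharp regions while its residuals remain bounded. Whether an analogue holds for full-batch gradient descent remains open.

# Supplementary Material

## I Basic geometry and proof of Lemma 1

For $x,z\in\mathbb B$ we have $\|\bar x\|\le\sqrt2$ and $0\le\bar x\cdot\bar z\le2$. For a unit vector $w=(u,b)$,

$$|w\cdot\bar x|\le\tfrac14\ \text{ for some }x\in\mathbb B\quad\Longrightarrow\quad\|u\|\ge\tfrac12, \tag{S1}$$

since otherwise $|w\cdot\bar x|\ge(\sqrt3-1)/2$. Covering a slab or a shell by $Cs^{1-d}$ balls then gives, for $(\kappa,s_0)$-regular inputs and $s_0\le s\le1/4$,

$$\nu(|w\cdot\bar x|\le s)\le C\kappa s,\qquad \nu(\|x\|>1-s)\le C\kappa s. \tag{S2}$$

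To prove Lemma 1, fix a neuron $(w,a)$ with $|a|\le\|w\|$. One step maps it to $w'=w-av$ and $a'=a-w\cdot v$, where

$$v=\frac\eta B\sum_{j\in\mathfrak B_t}r_t(j)\,\sigma'(w\cdot\bar x_j)\,\bar x_j,\qquad\|v\|\le\sqrt2\,m_t.$$

Balance is preserved because

$$\|w'\|^2-a'^2=\|w\|^2-a^2+a^2\|v\|^2-(w\cdot v)^2\ge(1-\|v\|^2)(\|w\|^2-a^2)\ge0.$$

Both $w$ and $a$ move by at most $\sqrt2\,m_t\|w\|$. Over a total travel $m\le1/10$, they therefore move by at most $e^{\sqrt2m}-1\le1.6m$ times the initial norm of $w$. The final norm is at least $0.84$ times the initial one, which gives $2m$-closeness in both directions. $\square$

The same proof applies if the last step uses only part of a batch.

## II Proof of Lemma 2

For $u_i\neq0$, let $g_i$ be the value of $g$ on the hyperplane $\{w_i\cdot\bar x=0\}$. Then

$$\|f_\theta\|_{(g-\delta)_+}\le\sum_{i:\,g_i>\delta}|a_i|\,\|u_i\|\,(g_i-\delta).$$

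Fix $i$ with $g_i>\delta$. Its hyperplane meets $\mathbb B$, so $\|w_i\|\le\sqrt2\|u_i\|$. One of its sides holds at most half of the data, so $g_i\le2\sqrt2/4<1$.

Let $\nabla_i$ denote the gradient in $(w_i,a_i)$, and put

$$M_i=\nu[\nabla_if_\theta],\qquad S=\nu[\sigma(w_i\cdot\bar x)],\qquad T=\|\nu[\bar x\,\sigma'(w_i\cdot\bar x)]\|\le\sqrt2.$$

By the definition of $g$, we have $ST\ge\|u_i\|g_i$. Hence

$$\|M_i\|^2=S^2+a_i^2T^2\ge2|a_i|\|u_i\|g_i,\qquad \|M_i\|\ge S\ge\tfrac12g_i\|w_i\|.$$

Let $\nu(G)\ge1-\delta_1$ and $M_i'=\nu[1_G\nabla_if_{\theta'}]$. By (S2), the activations of neuron $i$ under $\theta$ and $\theta'$ differ on a set of mass at most $C\delta_1$. Off that set the two gradients differ by at most $C\delta_1\|w_i\|$, and everywhere both are at most $C\|w_i\|$. Thus

$$\|M_i'-M_i\|\le C\delta_1\|w_i\|\le(2C\delta_1/g_i)\|M_i\|.$$

For small $c_0$, this gives

$$\|M_i'\|^2\ge2|a_i|\|u_i\|\big(g_i-\tfrac\delta2\big)\ge2\big(1+\tfrac\delta2\big)|a_i|\|u_i\|(g_i-\delta).$$

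By Cauchy–Schwarz, and counting the output bias,

$$\lambda_G(\theta')\ge\|\nu[1_G\nabla_\theta f_{\theta'}]\|^2\ge1-2\delta_1+\big(1+\tfrac\delta2\big)\big(\tfrac2\eta-1\big).$$

Since $\eta\le1$, we obtain $\eta\lambda_G(\theta')\ge2+\delta/2-2\delta_1\ge2+\delta_1$. $\square$

## III Proof of Lemma 3

### III.1 Samples in a batch cannot always cancel

**Lemma 5.** *Split $[n]$ into two classes. Let $\nu(E)\le1/(8B)$ and $z_1,\dots,z_n\ge0$. Suppose that a real function $F$ of the batch satisfies:*

1. *$|F(\mathfrak B)|\ge z_j$ whenever $j\in\mathfrak B$ and $\mathfrak B$ lies in one class.*
2. *$|F(\mathfrak S\cup\{j\})-F(\mathfrak S\cup\{j'\})|\ge z_j$ whenever $\mathfrak S$ consists of $B-1$ indices outside $E$, and $j,j'\notin\mathfrak S$ lie in different classes.*

*Then $\mathbb E\,\phi(|F|)\ge\nu[\phi(z)]/(32B)$ for every gauge $\phi$.*

*Proof.* It suffices to show $\mathbb E\,\phi(|F|)\ge\nu[\phi(z)1_S]/(16B)$ for each class $S$. Draw distinct indices $j,j'$ and a set $\mathfrak S$ of $B-1$ further indices, uniformly at random. Both $\mathfrak S\cup\{j\}$ and $\mathfrak S\cup\{j'\}$ are uniform batches. Condition on a value $j\in S$.

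If $\nu(S^c)\le1/(4B)$, then $\mathfrak S\subseteq S$ with probability at least $1/2$, and the first condition gives the claim.

Otherwise, $j'\notin S$ with probability at least $1/(4B)$. Given $j$ and $j'$, the set $\mathfrak S$ avoids $E$ with probability at least $1/2$. The second condition and subadditivity give $2\,\mathbb E\,\phi(|F|)\ge\nu[\phi(z)1_S]/(8B)$. $\square$

### III.2 An exact formula for one step

Fix $t<\zeta$ and write $(w_i,a_i)$ for the neurons of $\theta_t$. Let $\mathfrak S,\mathfrak T$ be disjoint index sets of total size at most $B$. Let $\theta^-$ and $\theta^+$ result from summing in (3) over $\mathfrak S$ and over $\mathfrak S\cup\mathfrak T$. The travel up to either point is at most $\varepsilon/2$, so $\theta_t$ and $\theta^\pm$ are $\varepsilon$-close to $\theta_0$.

Let $s_i(x)\in[0,1]$ be the difference quotient of $\sigma$ between $w_i^-\cdot\bar x$ and $w_i^+\cdot\bar x$, equal to $\sigma'$ when they coincide. Changing first the inner weights and then the outer ones gives

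$$f_{\theta^+}(x)-f_{\theta^-}(x)=-\frac\eta B\sum_{j\in\mathfrak T}K(x,x_j)\,r_t(j), \tag{S3}$$

where

$$K(x,z)=1+\sum_i\sigma(w_i^+\cdot\bar x)\,\sigma(w_i\cdot\bar z)+(\bar x\cdot\bar z)\sum_ia_i^-a_i\,s_i(x)\,\sigma'(w_i\cdot\bar z). \tag{S4}$$

If $\mathfrak S=\varnothing$, all terms in (S4) are nonnegative. In general, let $\boldsymbol\sigma_j=(\sigma(w_i\cdot\bar x_j))_i$ and $\chi_j=\eta|r_t(j)|\,\|\boldsymbol\sigma_j\|$. We have $a_i^-a_i\ge-(a_i^--a_i)^2/4$ and $\|a^--a\|\le\max_{\mathfrak S}\chi_j$. Therefore

$$\text{the last term of (S4) is at least }-\tfrac12\max_{j\in\mathfrak S}\chi_j^2. \tag{S5}$$

### III.3 Cells

Let $I=(1-\Delta)\mathbb B$, so that $\nu(I^c)\le p$ by (S2). Cover $\mathbb B$ by balls of radius $\Delta/16$ centered in $\mathbb B$, which we call *cells*. With $\pi=(c\Delta)^d/\kappa$, we can use at most $1/\pi$ cells, each of mass at least $\pi$.

Suppose that $w=(u,b)$ is a unit vector, $x\in I$ and $w\cdot\bar x\ge-\Delta/8$. Then

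$$w\cdot\bar x'\ge\max\{w\cdot\bar x,\ \Delta/4\}\quad\text{for all $x'$ in some cell.} \tag{S6}$$

Indeed, take a cell containing $x+\Delta u/\|u\|$, or any cell if $u=0$. On it, $w\cdot\bar x'\ge w\cdot\bar x+\frac78\Delta\|u\|$. By (S1), either $w\cdot\bar x>1/4$ or $\|u\|\ge1/2$, and (S6) follows in both cases.

### III.4 The two alternatives

We apply Lemma 5 with the classes $\{r_t\ge0\}$ and $\{r_t<0\}$.

**Case $\nu(\chi>1)\le1/(8B)$.** Take $E=\{\chi>1\}$. For $\mathfrak S$ outside $E$, (S5) and closeness give $K(x_l,x_j)\ge\underline K(l,j)$. By (S3), Lemma 5 applies to

$$F=\rho_{t+1}(l)-\rho_t(l),\qquad z_j=\tfrac\eta B\,\underline K(l,j)\,|\rho_t(j)|.$$

For the first condition use $\mathfrak S=\varnothing$. For the second use $\mathfrak T=\{j\}$ and $\mathfrak T=\{j'\}$, whose increments have opposite signs. Subadditivity now yields (8).

**Case $\nu(\chi>1)>1/(8B)$.** Let $\chi_*>1$ be the largest number with $\nu(\chi\ge\chi_*)\ge1/(8B)$, and take $E=\{\chi>\chi_*\}$. The indices $j\in I$ with $\chi_j\ge\chi_*$ have mass at least $1/(16B)$.

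For each such $j$, use (S6) to assign a cell to every neuron of $\theta_t$ that is active at $x_j$. Some cell receives at least a fraction $\pi$ of $\|\boldsymbol\sigma_j\|^2$. A single cell does so for all $j$ in a set $J_*$ of mass at least $\pi/(16B)$. Fix a training point $x_l$ in that cell.

One step changes a preactivation by at most $2\eta R\|w_i\|\le\Delta\|w_i\|/8$. So for $j\in J_*$, the middle term of $K(x_l,x_j)$ is at least $\pi\|\boldsymbol\sigma_j\|^2/2$. Its contribution to (S3) has magnitude at least $\pi\chi_*^2/(2B\eta R)$. By (S5), the wrong-sign contributions of $j$ and $j'$ total at most $\eta R\chi_*^2/B$, which is at most half of that.

Hence Lemma 5 applies to $F=r_{t+1}(l)-r_t(l)$, with $z_j=z_*=\pi/(4B\eta R)$ on $J_*$ and $z_j=0$ elsewhere. It gives

$$\mathbb E_t\min\{|F|/z_*,1\}\ge\frac{\pi}{512B^2}.$$

Unless $\tau=t+1$, we have $|F|\le2R$. In that case $|F|/z_*\le8B\eta R^2/\pi\le\pi/(1024B^2)$, because $\eta R^2\le\varepsilon^2$. So $\tau=t+1$ has conditional probability at least $\pi/(1024B^2)$, and $\Gamma_t\ge\varepsilon$. $\square$

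## IV Proof of Lemma 4 for large weights

Lemma 4 is trivial at $t=\zeta$, so let $t<\zeta$. Put $\mathcal A=\{i:\max_I\mu_i\ge-\Delta/8\}$. In this appendix we assume $\eta\sum_{i\in\mathcal A}\|w_i^0\|^2\ge A$.

Let $M=96B/\pi$. By (S6) and the pigeonhole principle, some cell $J$ satisfies

$$\eta\underline K\ge\pi A\Delta^2/64\ge BM^2\quad\text{on }J\times J.$$

Put $\psi(y)=\min\{\sqrt y,M\}$ and $W_t=\nu[\psi(|\rho_t|)1_J]\le M$. Note that $\psi(M^2y)=M\psi(y)$ for $y\le1$. Whenever (8) holds, integrating it over $l\in J$ gives

$$\mathbb E_tW_{t+1}+W_t\ge\frac{\pi M}{32B}\,W_t=3W_t.$$

Let $\zeta'$ be the first time $s\ge t$ with $\Gamma_s\ge\varepsilon$, so that $\zeta'\le\zeta$. By Lemma 3, $2^{-s}W_s$ is a submartingale up to $\zeta'$. Optional stopping gives

$$W_t\le M\,\mathbb E_t\big[\beta^{\zeta'-t}\big]\le\frac M\varepsilon\,\mathbb E_t\big[\beta^{\zeta'-t}\,\Gamma_{\zeta'}\big]=\frac M\varepsilon\,\Gamma_t.$$

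Since $\phi_{1/2}\le\psi$, the lemma holds with $\xi=1/2$. $\square$

## V A test function for moderate weights

From now on, $\eta\sum_{i\in\mathcal A}\|w_i^0\|^2<A$. We construct one positive function that is almost an eigenvector of every kernel that SGD can meet before time $\zeta$.

Call $K$ *admissible* if it has the form (S4) for some points $\theta^-=\theta$ and $\theta^+$ that are $\varepsilon$-close to $\theta_0$. This includes the kernel of each full step with $t<\zeta$, and the tangent kernel $K_0$ of $\theta_0$. On $I\times I$ only neurons in $\mathcal A$ contribute, so $\eta\le\eta K\le6A$ there.

Call an index set $H\subseteq I$ *large* if $\nu(I\setminus H)\le\varepsilon$. For admissible $K$ and large $H$, define

$$Pq(z)=\eta\,\nu\big[q\,1_H\,K(\cdot,z)\big],\qquad z\in I.$$

We write $P_0$ for the choice $K=K_0$, $H=I$.

**Lemma 6.** *There are $q:I\to(0,1]$ with $\nu(q\ge1/3)\gtrsim1$, a number $\Lambda\in[2+\frac34\delta,\,6A]$, and a set $G\subseteq I$ with $\nu(G)\ge1-p$, such that every $P$ as above satisfies:*

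1. *$Pq\ge\Lambda q$ on $I$.*
2. *$Pq\le(1+p)\Lambda q$ on $G$.*
3. *$\eta\,q(x)K(x,z)\lesssim Pq(z)$ for all $x,z\in I$.*

*Proof.* **Step 1: construction.** Consider the vectors $q\ge0$, indexed by the samples in $I$, with $\nu[q1_I]=1$ and $q_l\le e^{L\|x_l-x_j\|}q_j$ for all $l,j$. They form a compact convex set of positive vectors. Put

$$\mathcal Tq(z)=\inf_{P}\ \inf_{z'\in I}\ e^{L\|z-z'\|}\,Pq(z').$$

This function is positive, has an $L$-Lipschitz logarithm, and depends continuously on $q$. Brouwer's theorem, applied to the normalized map, gives $\mathcal Tq=\Lambda q$ at the samples. Extend $q$ to $I$ as $\mathcal Tq/\Lambda$ and rescale so that $\max_Iq=1$. Property 1 and $\Lambda\le6A$ follow.

We have $q\ge1/3$ on a ball of radius $1/(2L)$ inside $I$, so $\nu(q\ge1/3)\ge(2L)^{-d}/\kappa$. With $\omega_0=\nu[q1_I]$, it follows that $\nu[q1_H]\ge(1-\alpha)\omega_0$ for large $H$.

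**Step 2: single neurons.** Write

$$\frac{Pq(z)}\eta=\nu[q1_H]+\sum_i\|w_i^0\|^2\Big[S_i\,\sigma(\mu_i'(z))+(T_i\cdot\bar z)\,\sigma'(\mu_i'(z))\Big], \tag{S7}$$

where $\mu_i'(z)=w_i\cdot\bar z/\|w_i^0\|$ is within $2\varepsilon$ of $\mu_i(z)$, and

$$S_i=\frac{\nu[q1_H\,\sigma(w_i^+\cdot\bar x)]}{\|w_i^0\|},\qquad T_i=\frac{a_i^2\,\nu[q1_H\,s_i\,\bar x]}{\|w_i^0\|^2}.$$

Let $S_i^0,T_i^0$ be the values for $P_0$. Call neuron $i$ *wide* if $\max_I\mu_i\ge L^{-2}$. For such a neuron, let $q_i^*$ be the maximum of $q$ on $\{x\in I:\mu_i(x)\ge-2\varepsilon\}$. The integrands above vanish outside this set.

Start at a point attaining $q_i^*$, and move a fraction $1/L$ of the way to a maximizer of $\mu_i$ on $I$. At the new point, $\mu_i\ge L^{-3}-2\varepsilon$. Take a ball of radius $L^{-3}/8$ inside $I$ that contains this point. On that ball,

$$\mu_i\ge L^{-3}/2,\qquad s_i=1,\qquad q\ge e^{-3}q_i^*.$$

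The ball has mass at least $(8L^3)^{-d}/\kappa$, and at least half of that mass lies in $H$. Also $\bar x\cdot\bar z\ge\Delta$ on $I\times I$. With $c_L=L^{-3d-4}$, we conclude that

$$S_i\ge c_Lq_i^*,\qquad T_i\cdot\bar z\ge c_Lq_i^*\,a_i^2/\|w_i^0\|^2\qquad(z\in I). \tag{S8}$$

Moreover, $s_i=\sigma'(\mu_i)$ outside $\{|\mu_i|\le2\varepsilon\}$. By (S2) and (S8), wide neurons therefore satisfy

$$|S_i-S_i^0|+\|T_i-T_i^0\|\le C\kappa\varepsilon\,q_i^*\le\alpha S_i^0. \tag{S9}$$

**Step 3: the set $G$.** Put

$$\omega_i=\|w_i^0\|^2\big(S_i^0+\|T_i^0\|\big),\qquad N_s(z)=\omega_0+\sum_{i\ge1}\omega_i\,1\{\mu_i(z)>s\},$$

and note that $\sum_{i\ge1}\omega_i\le3A\omega_0/\eta$. We claim that for $\varepsilon\le s\le1/20$,

$$\nu\big[\log(N_{-s}/N_s)\big]\le C\kappa s\log(CA/\eta). \tag{S10}$$

Assign each neuron to a signed coordinate direction $v$ along which $\mu_i$ increases fastest. Split $N_s=\sum_vN_s^v$ accordingly, giving each of the $2d$ parts the constant $\omega_0/(2d)$. Then $N_{-s}/N_s\le\prod_vN_{-s}^v/N_s^v$, so it suffices to treat one part.

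For $z\in\mathbb B$ and $\|z'-z\|\le s$, (S1) gives

$$N_s^v(z)\ge N_{2s}^v(z'),\qquad N_{-s}^v(z)\le N_{2s}^v(z'+8\sqrt d\,sv).$$

Thus, with $\Phi=\log N_{2s}^v$, the logarithmic ratio at $z$ is at most $\Phi(z'+8\sqrt d\,sv)-\Phi(z')$. The function $\Phi$ is nondecreasing along $v$, with oscillation at most $\log(CA/\eta)$. So this difference integrates to at most $8\sqrt d\,s\log(CA/\eta)$ along each line parallel to $v$. Now draw $z$ from $\nu$, and $z'$ uniformly within distance $s$ of $z$. The law of $z'$ is supported in $2\mathbb B$ and has density at most $C\kappa$. This proves (S10).

Let $G$ consist of the samples $z$ with

$$\|z\|\le1-2\Delta,\qquad N_{-\gamma}(z)\le2N_\gamma(z),\qquad N_{-2h}(z)\le(1+\alpha)N_{2h}(z).$$

By (S2), (S10), Markov's inequality and the order (7), we have $\nu(G)\ge1-p$.

**Step 4: property 2.** Let $z\in G$ and $\|z'-z\|\le h$. We compare $Pq(z')$ with $P_0q(z)$ term by term in (S7).

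Neurons with $\mu_i(z)\le-2h$ contribute to neither. All other neurons are wide, since (S1) gives $\max_I\mu_i\ge\min\{1/4,\Delta/2-2h\}$. By (S9), those with $-2h<\mu_i(z)\le2h$ contribute at most $C\omega_i$ to each side. The rest are active on both sides, and their contributions differ by at most $C\alpha\omega_i$. Hence

$$|Pq(z')-P_0q(z)|\le C\eta\big(N_{-2h}-N_{2h}+\alpha N_{2h}\big)(z)\le C\eta\alpha\,N_\gamma(z).$$

Since $T_i^0\cdot\bar z\ge\Delta\|T_i^0\|/\sqrt2$, we also have $P_0q(z)\ge\eta\gamma N_\gamma(z)$. So $Pq(z')/P_0q(z)$ lies within $p/3$ of $1$.

If instead $z'\in I$ and $\|z'-z\|>h$, then

$$e^{L\|z-z'\|}Pq(z')\ge e^{Lh}\,\eta\omega_0/2\ge6A\omega_0\ge P_0q(z).$$

Together these bounds give $\Lambda q(z)=\mathcal Tq(z)\ge(1-p/3)P_0q(z)$. As $Pq(z)\le(1+p/3)P_0q(z)$, property 2 follows.

In particular, the nonnegative matrix $(\eta K_0(x_l,x_j)/n)_{l,j\in G}$ maps the positive vector $q$ to at most $(1+p)\Lambda q$. Its top eigenvalue $\eta\lambda_G(\theta_0)$ is therefore at most $(1+p)\Lambda$. Since $\theta_0$ is $\delta$-sharp, $\Lambda\ge2+\frac34\delta$.

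**Step 5: property 3.** By (S8), the term of a wide neuron in $q(x)K(x,z)$ is at most $2/c_L$ times its term in (S7). The same holds for the constant term, because $\nu[q1_H]\ge c_L$.

Any other neuron contributes only if both $x$ and $z$ lie in $I\cap\{\mu_i\ge-2\varepsilon\}$. By (S1), this set is a cap of height at most $4L^{-2}$, so its diameter is at most $6/L$. Then $q(x)\le e^6q(z)$. These neurons therefore contribute at most $6e^6A\,q(z)\le6e^6A\,Pq(z)$ to $\eta q(x)K(x,z)$. $\square$

## VI Proof of Lemma 4 for moderate weights

Fix $t_0<\zeta$ and a large set $H$, which may depend on $\theta_{t_0}$. For $t\ge t_0$, put

$$U_t=\nu[q\rho_t1_H],\qquad V_t=\max_{H}q|\rho_t|\ge|U_t|.$$

Call a batch *proper* if it lies in $H$ and has at most one member outside $G$. For $t<\zeta$ and a proper batch, (S3) gives

$$U_{t+1}=U_t-\frac1B\sum_{j\in\mathfrak B_t}Pq(x_j)\,\rho_t(j), \tag{S11}$$

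where $P$ uses the kernel of that step.

### VI.1 The maximum grows at a bounded rate

For a proper batch, property 3 of Lemma 6 gives

$$V_{t+1}-V_t\lesssim\sum_{j\in\mathfrak B_t}Pq(x_j)|\rho_t(j)|.$$

Each term with $j\in G$ is at most $2\Lambda V_t$. By (S11), the possible remaining term is at most $B(|U_{t+1}|+V_t+2\Lambda V_t)$. Hence, for some $Q=D^C\ge1+\Lambda$,

$$V_{t+1}\le Q\max\{V_t,|U_{t+1}|\}. \tag{S12}$$

### VI.2 The weighted mean grows in expectation

Define an idealized step by

$$Z_j=\Lambda q(x_j)\rho_t(j)1_H(j),\qquad Y=U_t-\frac1B\sum_{j\in\mathfrak B_t}Z_j.$$

Jensen's inequality gives $\mathbb E_t|Y|\ge(\Lambda-1)|U_t|\ge|U_t|$. Apply Lemma 5 to the batch mean of $Z$, with classes given by sign, $z=|Z|/B$, $E=\varnothing$ and $\phi(y)=y$. This gives

$$\nu[|Z|]\le32B^2\big(\mathbb E_t|Y|+|U_t|\big)\le64B^2\,\mathbb E_t|Y|. \tag{S13}$$

Let $G'=G\cap H$. We claim that $1_{\rm proper}|U_{t+1}|\ge|Y|-\mathrm{Err}$, where

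$$\mathrm{Err}=2|U_t|\,1\{\mathfrak B_t\not\subseteq G'\}+\frac1B\sum_{j\in\mathfrak B_t}|Z_j|\Big(p+2\cdot1\{\mathfrak B_t\setminus\{j\}\not\subseteq G'\}\Big).$$

There are three cases.

- If $\mathfrak B_t\subseteq G'$, the claim follows from properties 1 and 2.
- If the batch is proper and has one member $j\notin G$, its term in (S11) has magnitude at least $|Z_j|/B$ by property 1. Bound all other terms of $U_{t+1}$ and $Y$ by the triangle inequality.
- If the batch is not proper, then each member with $Z_j\neq0$ is accompanied by another member outside $G'$. Hence $|Y|\le\mathrm{Err}$.

Since $\nu(G')\ge1-2p$ and $|U_t|\le\nu[|Z|]$, a union bound and (S13) give

$$\mathbb E_t\,\mathrm{Err}\le13pB\,\nu[|Z|]\le\tfrac\delta8\,\mathbb E_t|Y|.$$

Also $|Y|\le QV_t$, and $(1-\frac\delta8)(1+\frac34\delta)\ge\beta^{-2}$. Therefore

$$\mathbb E_t\big[1_{\rm proper}\min\{|U_{t+1}|,QV_t\}\big]\ge\max\Big\{\beta^{-2}|U_t|,\ \frac{\nu[q|\rho_t|1_H]}{64B^2}\Big\}. \tag{S14}$$

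### VI.3 A submartingale of fractional degree

Define $\xi$ by $Q^{4\xi}=1/\beta$, so that $c\delta/\log D\le\xi\le1/2$. Let $X_t=|U_t|V_t^{-2\xi}$, with $X_t=0$ if $V_t=0$. For a proper batch and $V_t>0$, (S12) implies

$$X_{t+1}\ge(Q^2V_t)^{-2\xi}\min\{|U_{t+1}|,QV_t\}=\beta V_t^{-2\xi}\min\{|U_{t+1}|,QV_t\}.$$

To see this, treat $|U_{t+1}|\le QV_t$ and $|U_{t+1}|>QV_t$ separately. By the first bound in (S14), the process

$$\beta^{\,t-t_0}X_t\,1\{\mathfrak B_{t_0},\dots,\mathfrak B_{t-1}\text{ are proper}\}$$

is a submartingale up to time $\zeta$. It is at most $7A\beta^{t-t_0}$, since $X_t\le|U_t|^{1-2\xi}$ and $|U_t|\le1+6A$ by (S11). Use the second bound in (S14) for the first step, and optional stopping afterwards. This yields

$$\nu[q|\rho_{t_0}|1_H]\lesssim V_{t_0}^{2\xi}\,\Gamma_{t_0}. \tag{S15}$$

Finally, let $O=\{j\in I:q(x_j)|\rho_{t_0}(j)|>\sqrt\eta\}$. Taking $H=I$ in (S15) shows that $\sqrt\eta\,\nu(O)\lesssim\Gamma_{t_0}$.

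If $\nu(O)>\varepsilon$, this already gives $\sqrt\eta\lesssim\Gamma_{t_0}$. Otherwise, $H=I\setminus O$ is large and has $V_{t_0}\le\sqrt\eta$, so (S15) gives $\eta^{-\xi}\,\nu[q|\rho_{t_0}|1_{I\setminus O}]\lesssim\Gamma_{t_0}$. In both cases,

$$\nu\big[\phi_\xi(q|\rho_{t_0}|)\,1_I\big]\lesssim\Gamma_{t_0}.$$

Lemma 4 follows with $J=\{q\ge1/3\}$. $\square$
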